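\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Certifying Differential Privacy with One Training Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an audit of a single training run can be turned, efficiently, into a worst-case guarantee of differential privacy. Our procedure applies to any randomized algorithm whose likelihood can be evaluated. It trains once on a random $\Theta(\eps/\log^2(1/\delta))$ fraction of $N$ records, computes fewer than $N$ likelihood ratios in expectation, and then either releases the model unchanged or abstains. It is $(\eps,\delta)$-differentially private whatever the algorithm does, and it rarely abstains if a leave-one-out audit usually passes on the dataset at hand. Earlier general methods for exploiting such stability examine $N^{\Omega(\log(1/\delta)/\eps)}$ subsets of the data. As consequences, we obtain efficient ways to calibrate noise to the observed sensitivity of any statistic in any dimension, to reduce $\delta$ from about $1/n$ to negligible, and to convert item-level privacy into user-level privacy.
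\end{abstract}

\section{Introduction}

An algorithm $W$ is $(\eps,\delta)$-differentially private (DP) \cite{DMNS06} if
\begin{equation}\label{eq:dp}
\P[W(D)\in E]\le e^\eps\cdot\P[W(D')\in E]+\delta
\end{equation}
for all events $E$ and all datasets $D,D'$ that differ by the presence of one record. A \emph{proof} of \eqref{eq:dp} must cover every dataset. This usually means redesigning the algorithm and adding enough noise for inputs that will never occur. An \emph{audit} instead measures how much the algorithm reveals about the data it was given.

Steinke, Nasr, and Jagielski \cite{SNJ23} showed that one training run suffices for an audit. They include each record independently at random and then try to tell from the output which records were included. As with other audits, success proves a lower bound on $\eps$ and failure proves nothing. They close by asking what guarantee an empirical method could offer beyond a lower bound.

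There are three obstacles to an upper bound. The audit sees only one dataset. It cannot observe events of probability $\delta$ when $\delta$ is negligible. And if we publish a model only when it passes, then that decision itself reveals something about the data. We nevertheless ask:
\begin{quote}
\emph{Can an efficient audit of one training run establish differential privacy?}
\end{quote}
We show that it can, provided that the auditor can evaluate the likelihood of the output.

\subsection{Our Contributions}

\textbf{Our approach (\S\ref{sec:procedure}):}
We run an arbitrary algorithm $M$ once, on a random subsample. The run passes the audit if deleting any one training record would lower the likelihood of the output by at most a constant factor. We apply this test to a few \emph{alternative} training sets that could have produced the same output. These are found by short random walks from the true training set. We release the output if enough of them pass.

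\textbf{Our analysis (\S\ref{sec:theory}):}
The procedure is $(\eps,\delta)$-DP for every $M$. Its cost is linear in the size of the dataset, and the subsample is smaller than the dataset by a factor of $O(\log^2(1/\delta)/\eps)$. Neither quantity depends on the dimension of the output. The proof needs the walks to be reversible, but does not need them to mix. The subsampling factor is optimal up to one factor of $\log(1/\delta)$, and no such procedure exists if $M$ can only be sampled (\S\ref{sec:discussion}).

\textbf{Our results (\S\ref{sec:applications}):}
The theorem reduces efficient worst-case privacy to stability under one deletion on typical data. We give four applications.
\begin{itemize}
\item Any statistic in $\mathbb{R}^d$ can be released with noise proportional to its typical leave-one-out sensitivity, using a linear number of evaluations.
\item An algorithm with computable likelihood and $\delta\approx1/n$ can be given negligible $\delta$, efficiently and with polylogarithmic sample overhead.
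\item The $\sqrt m$ saving for users who hold $m$ examples each \cite{GKK23} can be achieved efficiently for such algorithms.
\item Logistic regression can be made private with an affine-invariant guarantee, without bounds on the features or the parameter.
\end{itemize}

\section{Our Certification Procedure}\label{sec:procedure}

A dataset $D$ is a finite set of $N$ records, each with its own identifier. Let $M$ be a randomized algorithm with outputs in $\mathcal Y$. We assume that $M(S)$ has a finite density $\mu(y\mid S)$ with respect to a base measure that does not depend on $S$. For a set $U$ and a record $i$, let
\[
R_i(y,U):=\frac{\mu(y\mid U\cup\{i\})}{\mu(y\mid U\setminus\{i\})}\in[0,\infty].
\]
We only use this when $\mu(y\mid U)>0$, so it is never $0/0$. For an auditor who knows the rest of the training set, seeing $y$ multiplies the odds that $i$ was included by $R_i$.

\begin{definition}[Leave-One-Out Audit]
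Fix a threshold $\Lambda\ge1$ and a rate $p\in(0,1)$. A record $i\in U$ is \emph{exposed} in $(y,U)$ if $R_i(y,U)>\Lambda$. The pair $(y,U)$ \emph{passes} if no record is exposed. The \emph{failure rate} of $M$ on $D$ is
\[
\beta(D):=\P[(Y,S)\text{ does not pass}],
\]
where $S$ contains each record of $D$ independently with probability $p$ and $Y\gets M(S)$.
\end{definition}

It is not private to release $Y$ whenever $(Y,S)$ passes. For example, let $M$ output the smallest value in its input. If the smallest value in $D$ occurs twice, then it is released with probability $p^2$. If one copy is removed, then it is never released. So this rule has $\delta\ge p^2$. The standard repair is to test every subset obtained by up to $\Theta(\log(1/\delta)/\eps)$ deletions. Algorithm \ref{alg:main} avoids that search.

\begin{algorithm}[h]
\caption{Certifier with One Training Run}\label{alg:main}
\begin{algorithmic}[1]
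\State \textbf{Data:} A dataset $D$.
\State \textbf{Parameters:} Algorithm $M$, threshold $\Lambda$, rate $p$, abstention probability $\gamma$, number of walks $k$. Let $\lambda=p/(1-p)$ and $\rho=\lambda\Lambda$.
\State Form $S$ by keeping each record of $D$ independently with probability $p$. Draw $Y\gets M(S)$.
\For{$j=1,\dots,k$}
  \State $U_j\gets S$.
  \Loop
    \State Choose one option with probability proportional to its weight: \textsc{stop} has weight $1/k$, each $i\in U_j$ has weight $1$, and each $i\in D\setminus U_j$ has weight $\rho$.
    \State If the option is \textsc{stop}, leave the loop. Otherwise compute $R=R_i(Y,U_j)$.
    \If{$R\le\Lambda$ and $i\in U_j$} delete $i$ from $U_j$.
    \ElsIf{$R\le\Lambda$} insert $i$ into $U_j$ with probability $R/\Lambda$.
    \EndIf
  \EndLoop
\EndFor
\State Let $c$ be the number of $j$ for which $(Y,U_j)$ passes.
\State \textbf{Return:} $Y$ with probability $(1-\gamma)\cdot\min\{1,2^{c-k/2}\}$, and $\bot$ otherwise.
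\end{algorithmic}
\end{algorithm}

The output $Y$ stays fixed throughout, and only the explanation of it changes. The sets $S,U_1,\dots,U_k$ are kept secret.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Fix constants $\Lambda$ and $\gamma$. For suitable $k=\Theta(\log(1/\delta))$ and $p=\Theta(\eps/k^2)$, Algorithm \ref{alg:main} is $(\eps,\delta)$-DP for every $M$. On any dataset $D$, it computes fewer than $N$ ratios in expectation and abstains with probability at most $\gamma+2\beta(D)$.
\end{theorem}

To see why this should be private, fix a record $x$. If $x\notin S$, then the walks are unlikely to touch $x$, so it has little effect on the decision. If $x\in S$, then a walk deletes $x$ at a steady rate whenever $x$ is not exposed. Hence a walk that ends in a passing state has almost certainly deleted $x$ on the way. At that moment it has found a training set without $x$, and such sets are often about as likely to be accepted as $S$ is. Reversibility shows that they carry far more probability than the sets that lead to them. So an output that we release could nearly as well have been released without $x$.

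\section{Related Work}

Audits of private machine learning \cite{JUO20} produce lower bounds on $\eps$. This includes the one-run audit of \cite{SNJ23} and its successors \cite{MMC25,KSL25,AWS26}. We take the experiment, one run with independent inclusion, from \cite{SNJ23}. Their analysis shows that DP limits the posterior odds of each inclusion. Ours goes from limited odds back to DP, using a better-informed auditor. Testing whether a given algorithm is DP is infeasible in general \cite{GM18}. We avoid this barrier because our guarantee concerns the filtered output, rather than $M$ itself.

The idea of testing stability and then releasing is due to Dwork and Lei \cite{DL09}. Their method and smooth sensitivity \cite{NRS07} require reasoning about all nearby datasets. General methods that only look at subsets of the data \cite{FDY22,KL23,GKK23,LRSS25} examine $N^{\Omega(\log(1/\delta)/\eps)}$ subsets when given an arbitrary function. The closest to our work is that of Ghazi et al.\ \cite{GKK23}, who privatize a randomized algorithm that is stable under many deletions. Efficient stabilizers have been designed for particular problems, such as means, covariances, and least squares \cite{BHS23,KDH23,BHH24}.

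The main efficient general method is subsample-and-aggregate \cite{NRS07,TS13,TCK22}. It needs the outputs on \emph{disjoint} samples to be close. For an average of $n$ terms, that distance is about $\sqrt n$ times the effect of one deletion. Recent work trades running time against data for real-valued or monotone statistics \cite{SS25,BLMS26}. To our knowledge, no polynomial-time method was known that exploits leave-one-out stability for arbitrary algorithms.

Bindschaedler, Shokri, and Gunter \cite{BSG17} generate a synthetic record from one real record and release it if many other records could have produced it. Our procedure carries this idea from single records to whole training sets, where the alternatives cannot be listed. Privacy losses of individual records are studied in \cite{Wan19,FZ21}. Running a reversible chain from the observed state, to get a valid test without mixing, goes back to Besag and Clifford \cite{BC89}; see also \cite{CFP17}.

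\section{Background}

\subsection{Differential Privacy}
Unless stated otherwise, neighboring datasets differ by adding or removing a record. We use group privacy \cite{DR14}: if $W$ is $(\eps,\delta)$-DP and $D,D'$ differ by $N$ records, then
\begin{equation}\label{eq:group}
\P[W(D)\in E]\le e^{N\eps}\,\P[W(D')\in E]+\delta\,e^{N\eps}/\eps.
\end{equation}
This follows by iterating \eqref{eq:dp}. Logarithms are natural unless a base is shown.

\subsection{Reversible Markov Chains}
Let $(X_t)_{t\ge0}$ be a continuous-time Markov chain on a finite set with jump rates $r(U,V)$. We write $\P_U$ and $\E_U$ when $X_0=U$. The chain is \emph{reversible} for weights $w$ if $w(U)r(U,V)=w(V)r(V,U)$ for all $U,V$. In that case $w$ is stationary:
\begin{equation}\label{eq:stat}
\sum_U w(U)\,\P_U[X_t=V]=w(V)\qquad\text{for all }t\text{ and }V.
\end{equation}
We also use the following standard fact. Up to a stopping time of finite mean, the expected number of jumps from $U$ to $V$ equals $r(U,V)$ times the expected time spent at $U$.

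\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[Main Result]\label{thm:main}
Let $\eps,\delta,\gamma\in(0,1]$ and $\Lambda\ge1$. Let
\[
k=\lceil2\log_2(8/\delta)\rceil\qquad\text{and}\qquad 0<p\le\frac{\gamma\eps}{10\Lambda k^2}.
\]
For every algorithm $M$ with densities, Algorithm \ref{alg:main} has the following properties.
\begin{enumerate}
\item \textbf{Privacy.} It is $(\eps,\delta)$-DP.
\item \textbf{Utility.} On every dataset $D$, it returns $Y$ with probability at least $1-\gamma-2\beta(D)$.
\item \textbf{Cost.} It draws from $M$ once and computes at most $3\Lambda k^2pN\le N/3$ ratios in expectation.
\end{enumerate}
\end{theorem}

Since $Y$ is never modified, any accuracy guarantee for $M$ on the subsample holds for the release, with additional failure probability $\gamma+2\beta(D)$. The proof never looks inside a record. For instance, the records can be the vertices of a graph, with $M$ applied to the induced subgraph, and then the theorem gives node privacy.

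\subsection{Utility and Cost Analysis}

Fix an output $y$. Call $U\subseteq D$ a \emph{state} if $\mu(y\mid U)>0$, and give it the weight
\[
w(U):=\lambda^{|U|}\,\mu(y\mid U).
\]
The joint density of $(S,Y)$ at $(U,y)$ is $(1-p)^{|D|}w(U)$. All sums below are over states.

Treat the weights in the loop of Algorithm \ref{alg:main} as the rates of independent exponential clocks. Then each $U_j$ is distributed as $X_Z$, where $(X_t)$ is a continuous-time chain started at $S$, and $Z$ is an independent exponential time with mean $k$.

\begin{lemma}\label{lem:walk}
The chain has the following properties.
\begin{enumerate}
\item[(a)] A present record is deleted at rate $1$ if it is not exposed, and at rate $0$ if it is. An absent record is inserted at rate at most $\rho$.
\item[(b)] These rates, the weight of a state, and whether a state passes do not depend on which other records belong to $D$.
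\item[(c)] The chain is reversible for $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) can be read off the algorithm. For (c), let $V=U\cup\{i\}$ with $i\notin U$. The same ratio $R$ is computed at $U$ and at $V$. If $R>\Lambda$, both rates are zero. Otherwise the rate from $V$ to $U$ is $1$, and the rate from $U$ to $V$ is $\rho R/\Lambda=\lambda R=w(V)/w(U)$. The chain never moves to a set of density zero, since that would be a deletion with $R=\infty$ or an insertion with $R=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts 2 and 3]
Given $Y=y$, the law of $S$ is proportional to $w$. By \eqref{eq:stat}, $(Y,X_t)$ has the same law as $(Y,S)$ for every $t$, and hence so does each $(Y,U_j)$. Thus $\E[k-c]=k\beta(D)$, and Markov's inequality gives $\P[c<k/2]\le2\beta(D)$. When $c\ge k/2$, the algorithm abstains with probability $\gamma$. This proves part 2.

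Likewise $\E|X_t|=pN$ for every $t$. So a walk chooses a record $k\,(pN+\rho(1-p)N)=k(1+\Lambda)pN$ times in expectation. Auditing its endpoint takes another $pN$ ratios. Summing over the $k$ walks gives at most $3\Lambda k^2pN$.
\end{proof}

\subsection{Privacy Analysis}

Keep $y$ fixed. Let $q_D(U):=\P_U[(y,X_Z)\text{ passes}]$ for the chain on $D$. Let
\[
\psi(c):=\min\{1,2^{c-k/2}\}\qquad\text{and}\qquad\phi(q):=\E\,\psi(\mathsf{Binomial}(k,q)).
\]
Given $S$ and $Y=y$, the walks are independent, so $y$ is released with probability $(1-\gamma)\phi(q_D(S))$. Hence the output of Algorithm \ref{alg:main}, restricted to $\mathcal Y$, has density
\begin{equation}\label{eq:density}
h_D(y)=(1-\gamma)(1-p)^{|D|}\sum_{U\subseteq D}w(U)\,\phi(q_D(U)).
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\phi$ is nondecreasing and $e^2\phi(0)\le\delta$. For all $q,q'\in[0,1]$, we have $\phi(q)\le e^{k|q-q'|}\phi(q')$.
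\end{lemma}
\begin{proof}
We have $\phi(0)=2^{-k/2}\le\delta/8$. Let $c\gets\mathsf{Binomial}(k-1,q)$. Then $\phi'(q)=k\,\E[\psi(c+1)-\psi(c)]$. Since $\psi(c)\le\psi(c+1)\le2\psi(c)$, we get $0\le\phi'(q)\le k\,\E\,\psi(c)\le k\phi(q)$.
\end{proof}

Now let $D=D'\cup\{x\}$ with $x\notin D'$. Define
\[
A=\sum_{U\subseteq D'}w(U)\phi(q_{D'}(U)),\qquad
B=\sum_{U\subseteq D'}w(U)\phi(q_D(U)),\qquad
C=\sum_{U\subseteq D,\ x\in U}w(U)\phi(q_D(U)).
\]
The sum in \eqref{eq:density} is $A$ for $D'$ and $B+C$ for $D$. We first show that $B$ is close to $A$, and then that $C$ is small compared to $B$.

\begin{lemma}[Training Sets Without $x$]\label{lem:without}
$e^{-k^2\rho}A\le B\le e^{k^2\rho}A$.
\end{lemma}
\begin{proof}
Start the chains on $D$ and $D'$ at the same $U\subseteq D'$, with the same $Z$. By Lemma \ref{lem:walk}(b), we can couple them to agree until $x$ is first inserted. That happens at rate at most $\rho$, so it happens before time $Z$ with probability at most $\rho\,\E Z=k\rho$. Hence $|q_D(U)-q_{D'}(U)|\le k\rho$. Apply Lemma \ref{lem:phi} to each term.
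\end{proof}

The next lemma is the key step. It cannot be proved term by term, because $U$ may be accepted while $U\setminus\{x\}$ is rejected. We instead charge $U$ to the random state at which its walk first deletes $x$.

\begin{lemma}[Training Sets With $x$]\label{lem:with}
$C\le e^2k^2\rho\,B+\delta\sum_{U\subseteq D}w(U)$.
\end{lemma}
\begin{proof}
We work with the chain on $D$ and write $q=q_D$. Let $\mathcal F$ be the set of states in which $x$ is present and not exposed. Start at a state $U\ni x$, and let $\tau$ be the first time that $x$ is deleted. Define the occupation time
\[
G(U,V):=\E_U\int_0^{\min\{\tau,Z\}}\I[X_t=V]\,\mathrm dt.
\]
The walk stops at rate $1/k$ in every state. It deletes $x$ at rate $1$ in $\mathcal F$ and at rate $0$ elsewhere. Therefore, for each $V\ni x$,
\begin{equation}\label{eq:exit}
\P_U[Z<\tau,\ X_Z=V]=\frac{G(U,V)}k,\qquad
\P_U[\tau<Z,\ X_\tau=V\setminus\{x\}]=G(U,V)\,\I[V\in\mathcal F].
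\end{equation}

\emph{Step 1: A walk that passes has usually deleted $x$.}
Every passing state that contains $x$ lies in $\mathcal F$. By \eqref{eq:exit},
\[
\P_U[Z<\tau,\ (y,X_Z)\text{ passes}]\le\frac1k\sum_{V\in\mathcal F}G(U,V)=\frac1k\,\P_U[\tau<Z]\le\frac1k.
\]
Let $Q=q(X_\tau)$ if $\tau<Z$, and $Q=0$ otherwise. Since $Z$ is memoryless, the strong Markov property gives $\P_U[\tau<Z,\ (y,X_Z)\text{ passes}]=\E_UQ$. Hence $\E_UQ\ge q(U)-1/k$.

\emph{Step 2: The state after the deletion is often nearly as good.}
Let $a=q(U)-2/k$, and suppose first that $a>0$. Since $Q\le1$, we have $a+1/k\le\E_UQ\le a+\P_U[Q\ge a]$. So $Q\ge a$ with probability at least $1/k$. On that event, $\tau<Z$ and $\phi(q(X_\tau))\ge\phi(a)\ge e^{-2}\phi(q(U))$ by Lemma \ref{lem:phi}. If instead $a\le0$, then $\phi(q(U))\le e^2\phi(0)\le\delta$. In both cases, \eqref{eq:exit} gives
\begin{equation}\label{eq:charge}
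\phi(q(U))\le\delta+e^2k\sum_{V\in\mathcal F}G(U,V)\,\phi(q(V\setminus\{x\})).
\end{equation}

\emph{Step 3: No state is charged too much.}
By \eqref{eq:stat},
\[
\sum_{U\ni x}w(U)G(U,V)\le\int_0^\infty e^{-t/k}\sum_Uw(U)\,\P_U[X_t=V]\,\mathrm dt=k\,w(V).
\]
Multiplying \eqref{eq:charge} by $w(U)$ and summing over $U\ni x$ yields
\[
C\le\delta\sum_{U\subseteq D}w(U)+e^2k^2\sum_{V\in\mathcal F}w(V)\,\phi(q(V\setminus\{x\})).
\]
For $U\subseteq D'$, let $r_x(U)\le\rho$ be the rate at which $x$ is inserted. Since $x$ is deleted at rate $1$ from each $V\in\mathcal F$, reversibility gives
\[
\sum_{V\in\mathcal F}w(V)\,\phi(q(V\setminus\{x\}))=\sum_{U\subseteq D'}w(U)\,r_x(U)\,\phi(q(U))\le\rho B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $\eta=9k^2\rho$. Since $p\le1/10$, we have $\eta\le\gamma\eps$. Let $f_D(y)=(1-p)^{|D|}\sum_{U\subseteq D}w(U)$, which is the probability density of $Y$ on input $D$. Combining \eqref{eq:density} with Lemmas \ref{lem:without} and \ref{lem:with} gives, for every $y$,
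\begin{align}
h_D(y)&\le(1+e^2k^2\rho)\,e^{k^2\rho}\,h_{D'}(y)+\delta f_D(y)\le e^\eta h_{D'}(y)+\delta f_D(y),\label{eq:up}\\
h_{D'}(y)&\le(1+\lambda)\,e^{k^2\rho}\,h_D(y)\le e^\eta h_D(y).\label{eq:down}
\end{align}
Here we used $1+e^2\le9$ and $1/(1-p)=1+\lambda\le1+\rho$.

It remains to handle $\bot$. Let $b$ and $b'$ be its probabilities on $D$ and $D'$. Both are at least $\gamma$. Integrating \eqref{eq:down} gives $1-b\ge e^{-\eta}(1-b')\ge1-b'-\eta$. Integrating \eqref{eq:up} gives $1-b'\ge1-b-\eta-\delta$ in the same way. Since $\eta\le\gamma\eps$, we conclude that
\[
b\le(1+\eps)\,b'\qquad\text{and}\qquad b'\le(1+\eps)\,b+\delta.
\]
The first of these, together with \eqref{eq:up}, proves \eqref{eq:dp} for the pair $(D,D')$. The second, together with \eqref{eq:down}, proves it for $(D',D)$.
\end{proof}

\subsection{Hidden Minibatches and DP-SGD}\label{sec:marks}

The likelihood of a DP-SGD trajectory \cite{ACG16} is a mixture over exponentially many choices of minibatches. We can avoid computing it by letting the walk keep track of those choices.

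Suppose that each record of $S$ receives an independent hidden \emph{mark} $z_i$ from a distribution $\nu$ on a finite set. A state is now a set of marked records, and $\mu(y\mid U)$ is the density given the marks. Let $U_{-i}$ denote $U$ without record $i$, and define
\[
R_i(y,U):=\frac{\sum_z\nu(z)\,\mu(y\mid U_{-i}\cup\{(i,z)\})}{\mu(y\mid U_{-i})}.
\]
The walks start from the true marks. An inserted record receives mark $z$ with probability proportional to the corresponding term of the numerator.

\begin{corollary}[Variant of Main Result]
Theorem \ref{thm:main} holds for this variant of Algorithm \ref{alg:main}.
\end{corollary}
\begin{proof}
Let $w(U)=\mu(y\mid U)\prod_{i\in U}\lambda\nu(z_i)$. The joint density of $(S,Y)$ is again $(1-p)^{|D|}w$. The ratio $R_i$ does not depend on the presence or the mark of $i$. When $R_i\le\Lambda$, the rate from $U$ to $V=U\cup\{(i,z)\}$ is $\lambda\nu(z)\mu(y\mid V)/\mu(y\mid U)=w(V)/w(U)$, and these rates sum to $\lambda R_i\le\rho$. So Lemma \ref{lem:walk} holds. The rest of the analysis uses nothing else about the states.
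\end{proof}

For DP-SGD, the mark $z_i^t\in\{0,1\}$ records whether $i$ is in batch $t$, which happens independently with probability $\kappa$. The output consists of the sums $y^t=\sum_iz_i^tg_i^t+\mathcal N(0,\sigma^2I)$, where $g_i^t$ is the gradient of record $i$ at the iterate determined by $y^1,\dots,y^{t-1}$. Writing $e^t=y^t-\sum_{j\ne i}z_j^tg_j^t$, we get
\[
R_i=\prod_t\left(1-\kappa+\kappa\exp\left(\frac{\langle e^t,g_i^t\rangle-\frac12\|g_i^t\|^2}{\sigma^2}\right)\right),
\]
and an inserted mark has independent coordinates. Thus the certifier needs only gradients at the stored iterates, and it never retrains. Its privacy guarantee holds even if the gradients are not clipped.

\section{Applications}\label{sec:applications}

Privacy and cost are settled by Theorem \ref{thm:main}, so in each application we only have to bound the failure rate. As before, $S$ is the subsample at rate $p$.

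\subsection{Noise Calibrated to Observed Sensitivity}

\begin{corollary}\label{cor:jack}
Let $f$ be any function from datasets to $\mathbb R^d$. Let $\Delta>0$ and $t\ge1$. For $M(S)=\mathcal N(f(S),2t\Delta^2I)$ and $\Lambda=4$,
\[
\beta(D)\le\P\Big[\max_{i\in S}\|f(S)-f(S\setminus\{i\})\|_2>\Delta\Big]+pNe^{-t}.
\]
\end{corollary}
\begin{proof}
Fix $S$ for which the maximum is at most $\Delta$, and fix $i\in S$. Then $\log R_i(Y,S)$ has law $\mathcal N(u^2/2,u^2)$ for some $u^2\le1/(2t)$. It exceeds $1+u^2/2<\log4$ with probability at most $e^{-t}$. Take a union bound over $i\in S$ and use $\E|S|=pN$.
\end{proof}

So $O(N)$ evaluations of a black box suffice to release it with noise $O(\Delta\sqrt{\log N})$ per coordinate. The bound $\Delta$ only has to hold for single deletions from most subsamples of the actual data. If $\Delta$ is too small, the algorithm may abstain, but it remains private.

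\subsection{Amplifying $\delta$}

The audit is passed by every algorithm that is already weakly private.

\begin{corollary}\label{cor:amp}
If $M$ is $(\eps_0,\delta_0)$-DP and $\Lambda=2e^{\eps_0}$, then $\beta(D)\le2pN\delta_0$ for every $D$.
\end{corollary}
\begin{proof}
Fix $i\in S$, and let $E$ be the set of outputs that expose $i$. Then
\[
\P[M(S)\in E]\le e^{\eps_0}\,\P[M(S\setminus\{i\})\in E]+\delta_0\le\tfrac12\P[M(S)\in E]+\delta_0.
\]
So $\P[M(S)\in E]\le2\delta_0$, and a union bound finishes the proof.
\end{proof}

For example, suppose that $M$ is $(1,\frac1{100n})$-DP and is accurate on about $n$ samples. Then $O(n\log^2(1/\delta)/\eps)$ samples suffice for $(\eps,\delta)$-DP, and the new algorithm is efficient if $M$ and its likelihood are. The amplification theorem of Bun et al.\ \cite{BGH23} has quadratic dependence on $n$ and relies on correlated sampling, which is inefficient in general.

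\subsection{User-Level Privacy}

Now let each record be a user who holds $m$ items. Let $\mathcal A$ be an algorithm on multisets of $nm$ items that has densities and is $(\eps_0,\delta_0)$-DP under replacement of one item. Let $M(S)$ run $\mathcal A$ on the items of the $n$ users in $S$ with the smallest identifiers, and output a dummy symbol if $|S|<n$.

\begin{corollary}\label{cor:user}
Let $\xi\in(0,1/2]$ and $\Lambda=2e$. Suppose that
\[
\eps_0\le\frac1{8\sqrt{m\log(n/\xi)}},\qquad\delta_0\le\frac\xi{15nm},\qquad pN\ge2n+8\log(1/\xi).
\]
If all items in $D$ are i.i.d., then $\E\,\beta(D)\le5\xi$.
\end{corollary}
\begin{proof}
By a Chernoff bound, $|S|>n$ except with probability $e^{-pN/8}\le\xi$. Fix such a set of identifiers. Deleting a user beyond the first $n$ changes nothing. Deleting one of the first $n$ replaces that user's items by the independent items of user $n+1$. Condition on the other items and apply Lemma \ref{lem:gen} from the appendix. The user is exposed with probability at most $2e^{-1/(64m\eps_0^2)}+30m\delta_0\le4\xi/n$. Sum over the $n$ users.
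\end{proof}

If a task can be solved with $n_1/\eps_0$ items at item-level privacy $\eps_0$, then about $n_1/(\eps\sqrt m)$ users suffice, up to logarithmic factors (as long as $m\le n_1^2$). This saving is due to Ghazi et al.\ \cite{GKK23}. What is new is that the transformation runs in polynomial time when the likelihood of $\mathcal A$ is efficiently computable.

\subsection{Logistic Regression}

The shape of the noise may also depend on the data. Let the records be $(a_i,b_i)\in\mathbb R^d\times\{-1,+1\}$, and let $F_S(\theta)=\sum_{i\in S}\log(1+e^{-b_i\langle a_i,\theta\rangle})$. If $F_S$ has a minimizer $\theta_S$ with invertible Hessian $H_S$, let
\[
M(S)=\mathcal N(\theta_S,H_S^{-1})\qquad\text{and}\qquad\mathrm{lev}(S)=\max_{i\in S}\,a_i^\top H_S^{-1}a_i.
\]
Otherwise let $M(S)=\mathcal N(0,I)$ and $\mathrm{lev}(S)=\infty$.

\begin{corollary}\label{cor:logistic}
For $\Lambda=9$ and every $t\ge1$, we have $\beta(D)\le\P[\mathrm{lev}(S)>\frac1{10t}]+2pNe^{-t}$.
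\end{corollary}

The proof is in Appendix \ref{app:logistic}. The noise covariance $H_S^{-1}$ is the usual estimate of the sampling covariance of $\theta_S$. The guarantee is invariant under linear changes of the features, so no norm bound or condition number appears. When the features are evenly spread and the fitted probabilities are not extreme, $\mathrm{lev}(S)$ is of order $d/|S|$, and the condition asks for a subsample of size about $d\log d$. Brown et al.\ \cite{BHH24} obtained a guarantee of this type for least squares with a specially designed estimator. Here we use the ordinary maximum likelihood estimator.

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} and Corollary \ref{cor:amp} show that, for algorithms with computable likelihood, passing a leave-one-out audit and satisfying DP are equivalent up to subsampling and a linear amount of extra work.

\textbf{Limitations:}
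Our result is theoretical, and its constants are far from practical. For $\delta=10^{-6}$ we need $k=46$ and $p<5\cdot10^{-5}$. We need exact likelihood ratios, which are available for the trajectory of DP-SGD but not for its last iterate alone. When $M$ adds noise to a fitted model, computing a ratio requires refitting. Finally, the audit must usually pass for all sampled records at once.

\textbf{Are these limitations inherent?}
Substantial subsampling and access to the likelihood are both necessary. Call $W$ a \emph{certifier with rate $p$} if, for every $M$, it is $(\eps,\delta)$-DP and
\[
\P[W(D)\in E]\ge\P[M(S)\in E]-2\beta(D)-\tfrac14\qquad\text{for all }D\text{ and }E.
\]
Algorithm \ref{alg:main} with $\gamma=1/4$ is a certifier.

\begin{proposition}
Let $W$ be a certifier with rate $p$, and let $N=\lceil5/p\rceil$.
\begin{enumerate}
\item Regardless of running time, $N\ge\frac1\eps\log\frac\eps{2\delta}$.
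\item Suppose that $W$ accesses $M$ only by drawing from it on subsets of the input, and that the number of draws on inputs of size $N$ is bounded. Then $\delta\ge\frac1{2N}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $|D|=N$. Then $\P[S=\emptyset]<0.01$ and $\P[|S|=1]\le5e^{-4}<0.1$. Suppose that $M(S)$ has the same law for all nonempty $S\subseteq D$, and that this law is supported on $E$. Then the audit can fail only when $|S|=1$, so $\P[W(D)\in E]\ge1/2$.

Part 1 is the standard group privacy argument. Let records hold positive integers, and let $M$ output the smallest one, or $0$ on the empty set. If all $N$ records hold $v$, then $W$ outputs $v$ with probability at least $1/2$. As $v\to\infty$, we have $\P[W(\emptyset)=v]\to0$. So \eqref{eq:group} gives $1/2\le\delta e^{N\eps}/\eps$.

For part 2, let $T$ bound the number of draws. Give each $i\in D$ a list $E_i$ of $K$ independent uniform numbers in $[0,1]$, unknown to $W$, and let $E=\bigcup_iE_i$. For nonempty $S$, let $M_0(S)$ be uniform on $E$ and let $M_1(S)$ be uniform on $\bigcup_{i\in S}E_i$. Both output $2$ on the empty set. We average over the lists.

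With either algorithm, no list entry is drawn twice, except with probability $T^2/(2K)$. Until that happens, $W$ sees only fresh uniform numbers. Almost surely, its output is in $E$ exactly when it is one of the numbers it has seen. With $M_0$ this has probability at least $1/2$, so with $M_1$ it has probability at least $1/2-T^2/K$. But with $M_1$, the output on $D\setminus\{i\}$ is independent of $E_i$, and lies in $E_i$ with probability zero. By \eqref{eq:dp}, $\P[W(D)\in E_i]\le\delta$. Hence $N\delta\ge1/2-T^2/K$. Let $K\to\infty$.
\end{proof}

Thus, for $\delta\le\eps^2/4$, the subsampling factor $1/p$ must be $\Omega(\log(1/\delta)/\eps)$. With sampling access alone, $\delta$ must be $\Omega(p)$, which subsampling achieves without any audit.

\textbf{Directions for further work:}
\begin{itemize}
\item \textbf{The remaining logarithm:} We do not know whether an efficient certifier can have $p=\Omega(\eps/\log(1/\delta))$.
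\item \textbf{A few exposed records:} Real datasets contain outliers. It would be useful to remove the exposed records and continue, rather than abstain.
\item \textbf{Approximate likelihoods:} A version that tolerates estimated ratios could apply to the final model alone.
\end{itemize}

\appendix

\section{Generalization from Differential Privacy}

The following lemma is a form of the known link between DP and generalization \cite{RRST16,BGH23,GKK23}. We prove the version that Corollary \ref{cor:user} needs.

\begin{lemma}\label{lem:gen}
Let $\mathcal A$ take $m$ items, have densities $a(y\mid u)$, and be $(\eps_0,\delta_0)$-DP under replacement, where $0<32m\eps_0^2\le1$. Let $U,U'$ be independent samples of $m$ i.i.d.\ items from one distribution, and let $Y\gets\mathcal A(U)$. Then
\[
\P[a(Y\mid U)>2e\cdot a(Y\mid U')]\le2e^{-1/(64m\eps_0^2)}+30m\delta_0.
\]
\end{lemma}
\begin{proof}
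For a function $F$ of $(y,U)$, write $\|F\|=\int\E|F|\,\mathrm dy$. For fixed $y$, let $L_j=\E[a(y\mid U)\mid U_{\le j}]$. By DP and Jensen's inequality, the positive parts of $L_j-e^{\eps_0}L_{j-1}$ and $e^{-\eps_0}L_{j-1}-L_j$ each have norm at most $\delta_0$.

Let $C_j$ be $L_j/L_{j-1}$ clipped to $[e^{-\eps_0},e^{\eps_0}]$, with $C_j=1$ if $L_{j-1}=0$. Then $\|L_j-C_jL_{j-1}\|\le2\delta_0$. Let $\zeta_j=C_j-\E[C_j\mid U_{<j}]$. This has conditional mean zero, and $|\zeta_j|\le\alpha:=2\sinh\eps_0\le\min\{2.1\eps_0,1/2\}$. Since
\[
(1-\E[C_j\mid U_{<j}])\,L_{j-1}=\E[L_j-C_jL_{j-1}\mid U_{<j}],
\]
we get $\|L_j-(1+\zeta_j)L_{j-1}\|\le4\delta_0$. Multiplying a function of $(y,U_{<j})$ by $1+\zeta_j$ preserves its norm. So, by induction, $\Pi=\prod_{j\le m}(1+\zeta_j)$ satisfies
\begin{equation}\label{eq:approx}
\|a(y\mid U)-L_0\Pi\|\le4m\delta_0.
\end{equation}

Let $s=1/(32m\eps_0^2)\ge1$. We have $\zeta_j-\alpha^2\le\log(1+\zeta_j)\le\zeta_j$. Hoeffding's lemma then gives, for every $y$,
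\[
\E\,\Pi^{1+s}\le e^{2m\alpha^2s^2}\qquad\text{and}\qquad\E\,\Pi^{-s}\le e^{1.5m\alpha^2s^2}.
\]
Let $\Pi'$ be the same product computed from $U'$. Then
\[
\E(\Pi-e\Pi')_+\le e^{-s}\,\E\,\Pi^{1+s}\cdot\E\,\Pi^{-s}\le e^{-s+16m\eps_0^2s^2}=e^{-s/2}.
\]
Since $L_0$ integrates to $1$, \eqref{eq:approx} gives
\[
\int\E\big(a(y\mid U)-e\cdot a(y\mid U')\big)_+\,\mathrm dy\le e^{-s/2}+4(1+e)m\delta_0.
\]
On the event in the statement, $a(y\mid U)$ is at most twice this positive part. The result follows.
\end{proof}

\section{Proof of Corollary \ref{cor:logistic}}\label{app:logistic}

The function $\ell(u)=\log(1+e^{-u})$ satisfies $|\ell'|\le1$, $0<\ell''\le1/4$, and $|\ell'''|\le\ell''$. As in \cite{Bac10}, the last property gives $e^{-|h|}\le\ell''(u+h)/\ell''(u)\le e^{|h|}$.

Fix $S$ with $\chi:=\mathrm{lev}(S)\le\frac1{10t}$, and fix $i\in S$. It suffices to show that $i$ is exposed with probability at most $2e^{-t}$. Change coordinates so that $H_S=I$. Then $\|a_j\|^2\le\chi$ for all $j\in S$. Let $\omega_j=\ell''(b_j\langle a_j,\theta_S\rangle)$ and $u_j=\sqrt{\omega_j}\,a_j$, so that $\sum_{j\in S}u_ju_j^\top=I$.

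\emph{The minimizer moves little.}
Let $S'=S\setminus\{i\}$. On the ball of radius $2\sqrt\chi$ around $\theta_S$, each $\langle a_j,\theta\rangle$ changes by at most $2\chi\le0.2$. So the Hessian of $F_{S'}$ is at least $e^{-2\chi}(1-\chi/4)I\succeq\frac34I$ there. Also $\|\nabla F_{S'}(\theta_S)\|\le\|a_i\|\le\sqrt\chi$. Hence the gradient of $F_{S'}$ points outward on the boundary of the ball. Therefore $\theta_{S'}$ exists, its Hessian is invertible, and $v=\theta_{S'}-\theta_S$ satisfies $\|v\|\le2\sqrt\chi$.

\emph{The Hessian moves little.}
We can write
\[
K:=H_{S'}-I=\sum_{j\in S'}c_ju_ju_j^\top-u_iu_i^\top,\qquad|c_j|\le e^{|\langle a_j,v\rangle|}-1\le1.2\,|\langle a_j,v\rangle|.
\]
Using $c_jc_l\le(c_j^2+c_l^2)/2$ and $\sum_l\langle u_j,u_l\rangle^2\le\|u_j\|^2\le\omega_j\chi$, we get
\[
\Big\|\sum_{j\in S'}c_ju_ju_j^\top\Big\|_F^2=\sum_{j,l}c_jc_l\langle u_j,u_l\rangle^2\le\chi\sum_j\omega_jc_j^2\le1.44\,\chi\|v\|^2\le(2.4\chi)^2.
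\]
So $\|K\|_F\le2.4\chi+\chi/4\le3\chi\le0.3$.

\emph{The ratio is small.}
Let $g=Y-\theta_S$, which is a standard Gaussian vector. Then
\[
\log R_i=\tfrac12\big(g^\top Kg-\operatorname{tr}K\big)-v^\top H_{S'}g+\tfrac12\big(\operatorname{tr}K-\log\det(I+K)\big)+\tfrac12v^\top H_{S'}v.
\]
The third term is at most $\frac12\|K\|_F^2\le0.045$, and the fourth is at most $2.6\chi\le0.26$. The second is Gaussian with standard deviation at most $2.6\sqrt\chi$, so it exceeds $2.6\sqrt{2\chi t}\le1.17$ with probability at most $e^{-t}$.

For the first term, diagonalize $K$ and use $\E\,e^{h(g_1^2-1)}\le e^{2h^2}$ for $|h|\le1/4$. A Chernoff bound with parameter $1/(4\|K\|_F)$ shows that $g^\top Kg-\operatorname{tr}K$ exceeds $(4t+\frac12)\|K\|_F$ with probability at most $e^{-t}$. Outside this event, the first term is at most $6.75\chi t\le0.675$.

The four bounds sum to $2.15<\log9$, which completes the proof. \qed

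\end{document}
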